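# GDR-learners Revisited: A Midpoint Proof of Quasi-Oracle Efficiency and Double Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative doubly-robust learners (GDR-learners) estimate conditional distributions of potential outcomes. Their main guarantee bounds the squared error of the fitted model by an optimization term plus a product of squared nuisance errors. Its existing proof uses a functional Taylor expansion and model-specific estimates of the perturbed gradient. In this paper, we replace both by one scalar inequality, applied halfway between the fitted model and the oracle model. The argument covers (a) normalizing flows, (b) generative adversarial networks, (c) variational autoencoders, and (d) diffusion models. For (a), (b), and (d), it also removes the constants that depended on the target model. We state explicitly the regularity conditions that the result needs, and we correct the convexity condition for (c), under whose printed form the result is false.

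## 1 Introduction

Treatment decisions often depend on the whole distribution of an outcome. Melnychuk & Feuerriegel (2025), henceforth MF, proposed *GDR-learners* to estimate the **conditional distributions of potential outcomes (CDPOs)** from observational data. They instantiate them with conditional (a) normalizing flows (CNFs), (b) generative adversarial networks (CGANs), (c) variational autoencoders (CVAEs), and (d) diffusion models (CDMs).

The main theorem of MF, their Theorem 2, establishes *quasi-oracle efficiency* and *double robustness*. Its proof expands the estimated risk around the oracle model and bounds the change in the gradient caused by the nuisance errors. This step is delicate. For flows, the gradient contains the reciprocal of the oracle density. For adversarial models, it is nonlinear in the nuisance functions.

In this paper, we *never estimate this gradient*. We show instead that, under the estimated risk, the midpoint of the fitted and oracle models cannot beat the oracle by more than a squared product of nuisance errors. Strong convexity then forces the two models to be close.

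Our **contributions** are the following. **(1)** We give an elementary, self-contained proof of the main theorem for all four model families. Neyman-orthogonality comes as a by-product. **(2)** We obtain explicit constants, and need no bounds on the model densities for CNFs, CGANs, and CDMs. **(3)** We identify three places where the printed hypotheses must be completed or corrected, and give a counterexample for each.

## 2 Related Work

**Orthogonal statistical learning.** The proof of MF follows the Taylor-expansion scheme of Foster & Syrgkanis (2023) and Morzywołek et al. (2023). The same scheme is used in later work (e.g., Ma et al., 2026). The product form of the bias, our Lemma 1, is a classical property of augmented inverse propensity weighting (Robins et al., 1994; Rotnitzky et al., 2021).

**Doubly-robust generative models.** Besides MF, two works are closest to ours. Luedtke & Fukumizu (2025) prove a generalization bound for marginal counterfactual distributions. They impose boundedness, curvature, and mixed-Lipschitz conditions on the loss, which then have to be checked for each model. Garriga et al. (2026) derive an exact remainder identity for time-varying treatments, and a quasi-oracle bound under regularity conditions on the target model. Both consider risks that are linear in the outcome distribution, unlike the min-max risk of a CGAN.

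**Likelihood estimation over convex classes.** We borrow three ideas from this literature.

- Averaging an estimate with its target bounds their likelihood ratio from below (Birgé & Massart, 1993; van de Geer, 1993).
- A Kullback–Leibler projection $p^*$ on a convex class satisfies $\mathbb E[p/p^*]\le1$ (see Patilea, 2001). This is the central condition of van Erven et al. (2015) for the log-loss.
- Such a projection remains nearly optimal when the projected distribution changes. This is the four-point property of Csiszár & Tusnády (1984). Our Lemma 3 is a $\chi^2$ variant of it that allows signed weights, encoders, and discriminators.

**Research gap.** We know of no earlier proof of the bound of MF that dispenses with gradient or Lipschitz estimates for the loss.

## 3 CDPOs and the GDR risk

**Notation.** We observe covariates $X$, a treatment $A$, and an outcome $Y$. We fix a treatment $a$ and omit it from subscripts. Let $\pi(x)=\mathbb P(A=a\mid X=x)$, and let $\xi(y\mid x)>0$ be the density of $Y$ given $X=x$ and $A=a$. The nuisance functions $\eta=(\xi,\pi)$ have estimates $\hat\eta=(\hat\xi,\hat\pi)$, which we treat as fixed. The symbol $\Delta$ denotes an estimate minus its target, as in $\Delta\pi=\hat\pi-\pi$. We write $x_-=\max(-x,0)$.

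**Causal estimand and assumptions.** We assume consistency, unconfoundedness, and overlap: $\pi,\hat\pi\in[\varepsilon,1]$ for some $\varepsilon>0$. The potential outcome $Y[a]$ then has density $\xi$ given $X$. For $V\subseteq X$, the CDPO has density $\rho(y\mid V)=\mathbb E[\xi(y\mid X)\mid V]$. In expectations and $L_p$-norms, functions of $(y,x)$ are evaluated at $(Y[a],X)$ unless indicated otherwise.

**Target risks.** With $\hat w=\mathbf 1\{A=a\}/\hat\pi(X)$, the doubly-robust average of a loss $\ell(y,v)$ is

$$
\mathrm{DR}_{\hat\eta}[\ell]=\mathbb E\Big[\hat w\,\ell(Y,V)+(1-\hat w)\int\ell(y,V)\,\hat\xi(y\mid X)\,\mathrm dy\Big].
$$

We orient all GDR risks so that they are minimized. All model densities are positive.

- **(a), (c), (d).** A model $g=(p,q)$ consists of densities $p(y,z\mid v)$ and $q(z\mid y,v)$. Its risk is $\mathcal L(g,\hat\eta)=\mathrm{DR}_{\hat\eta}\big[\int q\log(q/p)\,\mathrm dz\big]$. CVAEs learn both $p$ and $q$, whereas CDMs keep $q$ fixed. For CNFs, $z$ takes a single value and $q=1$.
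- **(b).** A model is the density $g=p(y\mid v)$ of the generator, and we again set $q=1$. Its risk is $\mathcal L(g,\hat\eta)=\sup_d\mathrm{DR}_{\hat\eta}\big[\log d+\int p\log(1-d)\,\mathrm dy\big]$. The supremum is over all discriminators $d(y\mid v)$ bounded away from $0$ and $1$.

We denote the oracle model by $g^*$ and the fitted model by $\hat g$. They are joined by the segment $g_t=(1-t)g^*+t\hat g$, with midpoint $\bar g=g_{1/2}$. Along this segment, the risks at $\eta$ and $\hat\eta$ are assumed finite, with absolutely convergent integrals. The norms of MF are

$$
\|\hat g-g^*\|_t^2=\mathbb E\int q_t\,\big((\Delta p)^2+(\Delta q)^2\big)\,\mathrm dz .
$$

They depend on $t$ only for CVAEs. We set $\|\cdot\|_{\mathcal G}=\|\cdot\|_{1/2}$, which controls all of them because $q_t\le2\bar q$.

**Outlook.** Estimating the nuisance functions amounts to replacing $\rho$ by the possibly signed density $\hat\rho=(1+b)\rho$, where

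$$
b=\mathbb E\big[B\mid Y[a],V\big],\qquad B=\frac{\Delta\pi\,\Delta\xi}{\hat\pi\,\xi}. \tag{1}
$$

For CNFs, the rest of the argument is as follows. The ratio $r=\bar p/p^*$ is at least $1/2$, and this alone implies $(1+b)\log r\le r-1+b^2$. Optimality of $p^*$ gives $\mathbb E r\le1$. Hence

$$
\mathcal L(g^*,\hat\eta)-\mathcal L(\bar g,\hat\eta)=\mathbb E[(1+b)\log r]\le\mathbb E b^2 .
$$

The theorem follows by inserting this into the midpoint inequality for a strongly convex function.

## 4 Guarantees for GDR-learners

### 4.1 Theoretical properties

We number the theorems as MF do. The first follows directly from Eq. (1) and is not used for the second.

**Theorem 1 (Neyman-orthogonality).** *Let $\ell_g$ be any of the four losses, where for CGANs $g$ includes the discriminator. Suppose that the pathwise derivative $\dot\ell=\mathcal D_g\ell_{g^*}[g-g^*]$ is integrable under $\xi$ and $\hat\xi$ and may be taken under the integral signs. Then*

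$$
\mathcal D_\eta\mathcal D_g\,\mathrm{DR}_\eta[\ell_{g^*}][g-g^*,\hat\eta-\eta]=0 .
$$

*Proof.* See Appendix A.

The main theorem uses an optimality condition and a convexity condition.

**(O)** $\mathcal L(g_t,\eta)\ge\mathcal L(g^*,\eta)$ for all $t\in[0,1]$.

**(C)** There is $\alpha>0$ such that $\mathbb E[(1+b)H_t]\ge\alpha\|\hat g-g^*\|_t^2$ for all $t\in(0,1)$, where

$$
H_t=\int q_t\Big(\frac{\Delta p}{p_t}-\frac{\Delta q}{q_t}\Big)^2\mathrm dz\quad\text{for (a), (c), (d)},\qquad
H_t=\frac{(\Delta p)^2}{p_t\,(p_t+\hat\rho)}\quad\text{for (b)}.
$$

We set $\omega=1$ for (a), (b), and (d). For (c), we set

$$
\omega=1+\frac{2\kappa}{\alpha},\qquad \kappa=\int\frac{\big(1+|\log(p^*/q^*)|\big)^2}{q^*}\,\mathrm dz ,
$$

and assume that $\kappa$ is finite.

**Theorem 2 (Quasi-oracle efficiency and double robustness).** *Under (O) and (C), each of the models (a)–(d) satisfies*

$$
\alpha\|\hat g-g^*\|_{\mathcal G}^2\le8\,\underbrace{\big(\mathcal L(\hat g,\hat\eta)-\mathcal L(g^*,\hat\eta)\big)}_{\text{(I)}}+16\,\mathbb E[\omega b^2]. \tag{2}
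$$

*If $\mathbb E[\omega^2\xi^{-4}\mid X]\le K^2$ almost surely, then*

$$
\|\hat g-g^*\|_{\mathcal G}^2\le\frac8\alpha\,\text{(I)}+\frac{16K}{\alpha\varepsilon^2}\,\underbrace{\|\xi-\hat\xi\|_{L_4}^2\,\|\pi-\hat\pi\|_{L_4}^2}_{\text{(II)}}. \tag{3}
$$

*Proof.* See Appendix A.

**Interpretation.** Eq. (3) is the bound of MF. Term (II) vanishes if either nuisance estimate is exact, and it is $o_{\mathbb P}(n^{-1})$ if both errors are $o_{\mathbb P}(n^{-1/4})$. The model class $\mathcal G$ may be misspecified, and $\hat g$ need not be an exact optimizer.

For (a), (b), and (d), Eq. (2) gives more. Its last expectation is at most $\varepsilon^{-2}\,\mathbb E[(\Delta\pi)^2\chi^2(\hat\xi\,\|\,\xi)]$. It thus remains informative for Gaussian outcomes and Gaussian diffusion noise, where the constants of MF are infinite.

### 4.2 Relation to the original statement

**Note on the convexity conditions.** MF write their conditions with the pseudo-distribution $\tilde\xi=\hat w(\xi-\hat\xi)+\hat\xi$. We read them as holding along the segment, as their Taylor expansion requires. Since $\mathbb E[\tilde\xi(X,A,y)\mid V]=\hat\rho(y\mid V)$, they compare with (C) as follows.

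- For **CNFs and CDMs**, they are exactly (C).
- For **CGANs**, they imply (C). MF have $\tilde\xi/(p_t+\tilde\xi)$ where we have $\hat\rho/(p_t+\hat\rho)$, and their formula for the discriminator presupposes $\tilde\xi\ge0$. The implication is Jensen's inequality for the concave map $x\mapsto x/(p_t+x)$. We use $\hat\rho$ because a discriminator sees only $(y,v)$.
- For **CVAEs**, MF omit the cross term of the square in $H_t$. With the cross term, (C) is the lower bound on the second derivative that their proof uses. Without it, the theorem is false (Remark 1). *For CVAEs, we therefore prove the corrected statement.*

**Note on the other conditions.** The true risk is convex along the segment. Hence (O) is equivalent to $\mathcal D_g\mathcal L(g^*,\eta)[\hat g-g^*]\ge0$, which MF use in their proof without listing it as a hypothesis. It holds if $\mathcal G$ is convex or if $g^*$ is an unconstrained optimum, and it cannot be dropped (Remark 2).

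MF absorb inverse moments of $\xi$ and of the model densities into the symbol $\lesssim$. Our $K$ takes their place. For (a), (b), and (d), it depends only on $\xi$; for example, $K=m^{-2}$ works if $\xi\ge m$. The first inverse moments displayed by MF do not suffice (Remark 3).

Finally, MF state the bound for both minimized and maximized risks, and argue in the minimization convention. For an exact optimizer, our term (I) is nonpositive, so Eq. (3) holds with either sign.

**Conclusion.** The guarantee for GDR-learners follows from a reweighting identity and a scalar inequality at the midpoint. Only a learned encoder contributes a model-dependent constant beyond the curvature $\alpha$.

## Appendix A: Theoretical results

**Lemma 1 (Reweighting).** *We have $\mathrm{DR}_{\hat\eta}[\ell]=\mathbb E[(1+B)\ell]=\mathbb E[(1+b)\ell]$. Consequently, $\mathcal L(g_t,\hat\eta)=\mathbb E F_b(t)$ and $\mathcal L(g_t,\eta)=\mathbb E F_0(t)$, where*

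$$
F_b(t)=\begin{cases}
(1+b)\displaystyle\int q_t\log(q_t/p_t)\,\mathrm dz&\text{for (a), (c), (d)},\\[3mm]
\displaystyle\sup_{0<d<1}\Big\{(1+b)\log d+\frac{p_t}{\rho}\log(1-d)\Big\}&\text{for (b)}.
\end{cases}
$$

*In case (b), $b\ge-1$ almost surely.*

*Proof.* Given $X$, the doubly-robust average integrates $\ell$ against

$$
\frac{\pi}{\hat\pi}\,\xi+\Big(1-\frac{\pi}{\hat\pi}\Big)\hat\xi=(1+B)\,\xi .
$$

Since $\ell$ depends only on $(y,v)$, we may replace $B$ by $b$.

For CGANs, the doubly-robust average of a function of $V$ is its mean. The risk is therefore $\sup_d\mathbb E\int\big(\hat\rho\log d+p_t\log(1-d)\big)\,\mathrm dy$. It would be infinite if $\hat\rho<0$ on a set of positive measure, by letting $d\to0$ there. So $b\ge-1$, and the integrand is maximized at $d=\hat\rho/(\hat\rho+p_t)$, as in Goodfellow et al. (2014). Truncating this $d$ and using monotone convergence moves the supremum inside. ∎

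**Lemma 2 (Scalar inequality).** *For all real $b$ and $u$,*

$$
(1+b)\,u\le e^u-1+b^2+(1+b)_-(1+u)_- .
$$

*The last term vanishes if $b\ge-1$ or $u\ge-1$.*

*Proof.* If $b\ge-1$, put $x=e^{u/2}-1\ge u/2$. Then

$$
(1+b)u\le2x+2bx\le2x+x^2+b^2=e^u-1+b^2 .
$$

If $b<-1$, write $(1+b)u=(1+b)(1+u)-1-b$ and use $-b\le b^2$. ∎

**Lemma 3 (Midpoint comparison).** *Under (O),*

$$
\mathcal L(g^*,\hat\eta)-\mathcal L(\bar g,\hat\eta)\le\mathbb E[\omega b^2]+\frac{\alpha}{16}\,\mathbb E D,\qquad D=\int\bar q\,(\Delta q)^2\,\mathrm dz .
$$

*Here $D=0$ except for CVAEs.*

*Proof.* The integrands defining $F_0$ are convex in $t$. By monotone convergence, the right derivative at $0$ may be taken under the integrals, and (O) gives $0\le\mathbb E F_0'(0)<\infty$. It thus suffices to prove the pointwise bound

$$
F_b(0)-F_b(\tfrac12)\le-\tfrac12F_0'(0)+\omega b^2+\tfrac{\alpha}{16}D. \tag{4}
$$

**(a) & (d) CNFs and CDMs.** Apply Lemma 2 with $u=\log(\bar p/p^*)\ge-\log2$ and integrate against $q$:

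$$
F_b(0)-F_b(\tfrac12)\le\int q\,\Big(\frac{\bar p}{p^*}-1\Big)\mathrm dz+b^2=-\tfrac12F_0'(0)+b^2 .
$$

**(b) CGANs.** Let $d^*=\rho/(\rho+p^*)$. For every $d\in(0,1)$, Lemma 2 with $b\ge-1$ and the inequality $\log x\le x-1$ give

$$
(1+b)\log\frac d{d^*}+\frac{p^*}\rho\log\frac{1-d}{1-d^*}\le b^2+\frac{d-d^*}{d^*}-\frac{p^*}\rho\cdot\frac{d-d^*}{1-d^*}=b^2 .
$$

So $d^*$ comes within $b^2$ of the supremum defining $F_b(0)$. It is also a candidate in the supremum defining $F_b(\frac12)$. Therefore

$$
F_b(0)-F_b(\tfrac12)\le b^2-\frac{\bar p-p^*}{\rho}\log(1-d^*)=b^2-\tfrac12F_0'(0).
$$

**(c) CVAEs.** We repeat (a) and keep track of the change in the encoder. We may assume $D<\infty$. Put $s=\bar q/q^*\ge\frac12$ and $\lambda=\log(p^*/q^*)$, and define

$$
u=\int\bar q\log\frac{\bar p}{s\,p^*}\,\mathrm dz,\qquad h=\frac12\int\lambda\,\Delta q\,\mathrm dz,\qquad k=\frac12\int\Delta q\,\log s\,\mathrm dz\ge0 .
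$$

Both $1$ and $|\log s|$ are at most $\sqrt{2s}$, so Cauchy–Schwarz gives

$$
|h|+k\le\frac12\int|\Delta q|\,(1+|\lambda|)\sqrt{2s}\,\mathrm dz\le\sqrt{\kappa D/2}.
$$

By the definitions, $F_b(0)-F_b(\frac12)=(1+b)(u+h)$. Jensen's inequality under $\bar q$ gives

$$
e^u-1+h\le\int q^*\Big(\frac{\bar p}{p^*}-1\Big)\mathrm dz+h=-\tfrac12F_0'(0),
$$

where the equality uses $\int\Delta q\,\mathrm dz=0$. Moreover, $u\ge-\log2-k$, because $\bar p\ge p^*/2$ and $\int q^*\log s\,\mathrm dz\le0$. Hence $(1+u)_-\le k$. Lemma 2, together with $(1+b)_-\le|b|$, yields

$$
(1+b)(u+h)\le-\tfrac12F_0'(0)+b^2+|b|\,(|h|+k).
$$

The last term is at most $|b|\sqrt{\kappa D/2}\le2\kappa b^2/\alpha+\alpha D/16$. This proves Eq. (4). ∎

**Proof of Theorem 1.** Let $\eta_s=\eta+s(\hat\eta-\eta)$ for $s\in[0,1]$. The corresponding $B$ in Eq. (1) is $s^2\Delta\pi\,\Delta\xi/(\pi_s\xi)$, with $\pi_s\ge\varepsilon$. By Lemma 1,

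$$
\big|\mathrm{DR}_{\eta_s}[\dot\ell]-\mathrm{DR}_{\eta}[\dot\ell]\big|\le\frac{s^2}{\varepsilon}\,\mathbb E\int|\dot\ell|\,|\Delta\xi|\,\mathrm dy .
$$

The derivative at $s=0$ is therefore zero. ∎

**Proof of Theorem 2.** Every $f\in C^2[0,1]$ satisfies $f(0)+f(1)-2f(\frac12)=\int_0^1\min(t,1-t)f''(t)\,\mathrm dt$.

For (a), (c), and (d), we apply this to $f=q_t\log(q_t/p_t)$, which has $f''=q_t(\Delta p/p_t-\Delta q/q_t)^2$, and integrate over $z$. For (b), we apply it to $f=F_b$, which has $f'=(\Delta p/\rho)\log\frac{p_t}{p_t+\hat\rho}$ and $f''=(1+b)H_t$. In all cases,

$$
F_b(0)+F_b(1)-2F_b(\tfrac12)=(1+b)\int_0^1\min(t,1-t)\,H_t\,\mathrm dt .
$$

The left side is integrable and $H_t\ge0$, so Fubini's theorem applies. The kernel $\min(t,1-t)$ is symmetric about $\frac12$ and has mass $\frac14$, while $\|\cdot\|_t^2$ is affine in $t$. Condition (C) and Lemma 3 now give

$$
\begin{aligned}
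\frac\alpha4\|\hat g-g^*\|_{\mathcal G}^2
&\le\mathcal L(g^*,\hat\eta)+\mathcal L(\hat g,\hat\eta)-2\mathcal L(\bar g,\hat\eta)\\
&=\text{(I)}+2\big(\mathcal L(g^*,\hat\eta)-\mathcal L(\bar g,\hat\eta)\big)\\
&\le\text{(I)}+2\,\mathbb E[\omega b^2]+\frac\alpha8\|\hat g-g^*\|_{\mathcal G}^2 .
\end{aligned}
$$

The norm is finite by the first line, and rearranging proves Eq. (2). Since $\omega$ depends only on $(Y[a],V)$, Jensen's inequality and Cauchy–Schwarz give

$$
\mathbb E[\omega b^2]\le\mathbb E[\omega B^2]\le\frac1{\varepsilon^2}\,\mathbb E\big[(\Delta\pi)^4\omega^2\xi^{-4}\big]^{1/2}\,\|\Delta\xi\|_{L_4}^2\le\frac K{\varepsilon^2}\,\text{(II)}.
$$

This proves Eq. (3). ∎

The following counterexamples support Section 4.2 and play no part in the proof. In each, $X$ is constant, $Y\in(0,1)$, and $\pi=\frac12$. In Remarks 1 and 3, $\hat\pi=\frac14$, so that $\hat\rho=2\xi-\hat\xi$. Let $\sigma$ equal $1$ on $(0,\frac12]$ and $-1$ on $(\frac12,1)$.

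**Remark 1 (The CVAE condition needs the cross term).** Let $\xi=1$ and $z\in(0,1)$. Let $\mathcal G$ consist of the models

$$
p^\theta=1+\theta^2\sigma(y)+\theta\sigma(y)\sigma(z),\qquad q^\theta=\frac{p^\theta}{1+\theta^2\sigma(y)},\qquad0\le\theta\le\tfrac12 .
$$

Each has a uniform prior and an exact encoder, so its loss is $-\log(1+\theta^2\sigma(y))$. Fix $\theta>0$ and take $\hat\xi=1-\theta^2\sigma$, so that $\hat\rho=1+\theta^2\sigma$. By Gibbs' inequality, the unique optimizers are $g^*=g^0$ and $\hat g=g^\theta$. Condition (O) holds because $g^0$ is an unconstrained optimum.

All model densities lie in $[\frac14,2]$, and $1+b\ge\frac34$. The condition of MF, which has $(\Delta p/p_t)^2+(\Delta q/q_t)^2$ in place of the square in $H_t$, thus holds with $\alpha=\frac18$. However, $\|\hat g-g^*\|_{\mathcal G}^2\ge\theta^2/4$, whereas $|\text{(I)}|\le\theta^4$ and $\text{(II)}=\theta^4/16$. The bound fails as $\theta\to0$, with either sign of (I).

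**Remark 2 (Condition (O) is needed).** Consider CNFs with $\xi=1$, $\hat\eta=\eta$, and $\mathcal G=\{1+\sigma/2,\,1-\sigma/2\}$. Both models are optimal; call them $g^*$ and $\hat g$. Condition (C) holds with $\alpha=\frac14$, and $\text{(I)}=\text{(II)}=0$. Yet $\|\hat g-g^*\|_{\mathcal G}=1$.

**Remark 3 (First inverse moments are not enough).** Consider CNFs with $\xi=\frac74y^{3/4}$ and the convex class $p^\theta=(1-\theta)\xi+\theta$, $0\le\theta\le\frac12$. Then $p^*=\xi$, and the constants of MF are $\int1/\xi=\int1/p^*=16/7$. For small $m>0$, take

$$
\hat\xi=\xi-m\big(\mathbf 1_{[m,2m]}-m\xi\big).
$$

Then $|b|\le\frac12$, so (C) holds with $\alpha=\frac18$. Also, $\text{(II)}=O(m^{23/8})$.

The function $\psi(\theta)=\mathcal L(p^\theta,\hat\eta)$ satisfies

$$
-\psi'(0)=m\int_m^{2m}\frac{\mathrm dy}{\xi}-m^2\asymp m^{5/4},\qquad0\le\psi''\le6\int_0^1\frac{\mathrm dy}{\xi}.
$$

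Its minimizer is therefore $\gtrsim m^{5/4}$, and $\|\hat g-g^*\|_{\mathcal G}^2\gtrsim m^{5/2}$. Since $\text{(I)}\le0$ and $5/2<23/8$, no bound of the form of Eq. (3) holds as $m\to0$.
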